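# The Price of Label Noise under Clean-Label Injections

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner classifies a stream of i.i.d. samples from a known marginal, mixed with arbitrarily many injected samples on which it may abstain for free. Earlier work recovers stochastic-like guarantees for VC classes without noise, and for thresholds with noise. We show that such guarantees are impossible for noisy nonparametric classes, and we determine the exact loss in the exponent.

Suppose that the optimal noiseless error over $T$ rounds is $T^\alpha$. Then the exponent is at most $2\alpha/(1+\alpha)$ under Massart noise. Under Random Classification Noise it is at most the minimum of this number and $1/(2-\alpha)$. Under Tsybakov noise or arbitrary labels it is at most their maximum. For every $\alpha\in(0,1)$, all three bounds are attained by planar sets with Hölder boundaries under the uniform distribution. We also determine the trade-off between misclassification and abstention.

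# 1 Introduction

## 1.1 Introduction

Suppose that a learning problem withstands noisy labels, and that it also withstands injected samples. Does it withstand both together? The adversary never chooses a label, so each injection is one more honest measurement of the target. How could it slow the learner down?

Goel, Hanneke, Moran and Shetty [GHMS23] introduced sequential prediction with clean-label injections and abstention. Heinzler [Hei25] extended the model to random labels. For thresholds with a known marginal and Random Classification Noise, she obtained error $O(\log^2T)$, close to the noiseless bound. She asked what happens for general classes, for Tsybakov noise and for agnostic labels.

We answer with learners for arbitrary classes, and with lower bounds showing that noise and injections reinforce each other. Consider the regions between two Lipschitz curves in the unit square, under the uniform distribution. Error $T^{1/2+o(1)}$ is achievable with noise alone, and also with injections alone. With both, the optimal error is $T^{2/3+o(1)}$, at any fixed positive noise rate.

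The table gives the general result, for any class and marginal whose noiseless error is $T^{\alpha+o(1)}$. Its entries are exponents of $T$ in the total error.

| Labels | Achievable without injections | Optimal with injections |
|---|---|---|
| Realizable | $\alpha$ | $\alpha$ |
| Random Classification Noise | $\alpha$ | $\min\{\frac{2\alpha}{1+\alpha},\frac1{2-\alpha}\}$ |
| Massart | $\alpha$ | $\frac{2\alpha}{1+\alpha}$ |
| Tsybakov (any parameters), agnostic | $\max\{\alpha,\frac12\}$ | $\max\{\frac{2\alpha}{1+\alpha},\frac1{2-\alpha}\}$ |

The last column is an upper bound for every such problem. Sets with boundaries of smoothness $s=(1-\alpha)/\alpha$ attain it.

Every noise model thus has a polynomial price. For $\alpha>1/2$, Massart noise is polynomially harder than Random Classification Noise, although it flips fewer labels. Tsybakov's condition does not improve the exponent at all.

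The reason is that noise hides the learner's mistakes. Without noise, a mistake shows where the target is, and the learner can abstain near that place. With noise, the adversary can flood many places at once, so that the place with the mistakes does not stand out.

## 1.2 Overview

Chapter 2 determines the noiseless error of every class up to a logarithm, and sets up the attacks used in our lower bounds. Chapter 3 introduces the noise models and proves the main result, Theorem 3.1. Chapter 4 lists what remains open.

# 2 Realizable Setting

## 2.1 Literature for the Realizable Setting

### 2.1.1 Setting

Let $\mathcal F$ be a nonempty class of measurable functions $\mathcal X\to\{0,1\}$, and let $\mathcal D$ be a distribution on $\mathcal X$. For measurability, we assume that some countable subclass has the same restrictions to finite sets as $\mathcal F$. The learner knows $\mathcal F$, $\mathcal D$ and the horizon $T\ge2$, and may randomize.

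A target $f^*\in\mathcal F$ is fixed first. In round $t$ the adversary either injects a point $x_t$, or lets $x_t$ be a fresh *clean* draw from $\mathcal D$. The learner is not told which. It outputs $\hat y_t\in\{0,1,\perp\}$ and then sees the label $y_t$. In this chapter $y_t=f^*(x_t)$.

Our upper bounds allow the adversary to use the whole past. Our lower bounds use *oblivious* adversaries, who fix the injected points and their times in advance.

**Objective.** The two errors are
$$\mathrm{Mis}_T=\sum_{t:\,\hat y_t\ne\perp}\big(\mathbb 1\{\hat y_t\ne y_t\}-\mathbb 1\{f^*(x_t)\ne y_t\}\big),\qquad \mathrm{Abs}_T=\sum_{t}\mathbb 1\{x_t\text{ is clean},\ \hat y_t=\perp\}.$$
Let $R(T)$ be the minimax value of $\mathbb E(\mathrm{Mis}_T+\mathrm{Abs}_T)$. Let $M(T,\varepsilon)$ be the minimax value of $\mathbb E\,\mathrm{Mis}_T$ among learners with $\mathbb E\,\mathrm{Abs}_T\le\varepsilon T$ against every adversary.

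**Definition 2.1 (VC entropy [VC71]).** For $V\subseteq\mathcal F$ and a finite sequence $S$ of points, let $N(V,S)$ be the number of labelings of $S$ by members of $V$. For $V\neq\emptyset$ put $H_V(n)=\mathbb E_{S\sim\mathcal D^{\otimes n}}\log N(V,S)$, and write $H=H_{\mathcal F}$.

**Notation.** We write $\log$ for the binary logarithm and $V^{x\to y}=\{f\in V:f(x)=y\}$. The past and the learner's random bits determine its *rule* $a_t:\mathcal X\to\{0,1,\perp\}$, so that $\hat y_t=a_t(x_t)$. The parameters $\alpha\in(0,1)$ and $s>0$ are always linked by $\alpha=1/(1+s)$. Asymptotic notation may hide a dependence on $\mathcal F$, $\mathcal D$ and other fixed parameters.

### 2.1.2 Related Work

**On Clean-Label Injections.** For VC dimension $d$ and a known marginal, [GHMS23] obtain error $O(d^2\log T)$. Blanchard, Edelman, Goel, Narayanan and Yu [BEGNY26] improve this to $O(d\log T)$. Both learners abstain when neither label would reduce a shattering potential by much. We use their rule with a different potential. Polynomial lower bounds are proved in [EG26, YB26, BEGNY26]. They are noiseless and rely on the marginal being hidden.

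**On Known Marginals.** Gollakota, Klivans and Kothari [GKK23] characterize testable agnostic learning by Rademacher complexity. Theorem 2.2 has a similar flavor, since a measure of uniform convergence governs a distribution-specific problem. Its proof uses the conservation law for directed information [MM05].

## 2.2 Results in the Realizable Setting

### 2.2.1 General Classes with Known Distribution

**Theorem 2.2.** For every $\mathcal F$ and $\mathcal D$, the realizable error satisfies
$$\frac{H(T)-3}{8\log T}\le R(T)\le4H(T).$$

Fix $n\ge1$. Define $\Psi(V)=\frac1n\sum_{k=0}^{n-1}H_V(k)$, with $\Psi(\emptyset)=-\infty$.

> **Algorithm 1.** Start with $V=\mathcal F$. Define $b_V(x)=\perp$ if $\Psi(V^{x\to y})>\Psi(V)-\frac12$ for both labels $y$. Otherwise let $b_V(x)$ be the label that maximizes $\Psi(V^{x\to y})$, with ties going to $0$. Output $b_V(x_t)$. After a mistake, and only then, replace $V$ by $V^{x_t\to y_t}$.

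**Lemma 2.3.** Algorithm 1 makes at most $2H(n)$ mistakes. For every nonempty version space $V$ we have $\mathcal D(b_V=\perp)\le2H(n)/n$.

*Proof.* Each mistake lowers $\Psi(V)$ by at least $1/2$, and $0\le\Psi(V)\le H(n)$ because $f^*\in V$. For the second claim, let $S_k\sim\mathcal D^{\otimes k}$ and put
$$\Delta(x)=\frac1n\sum_{k=0}^{n-1}\mathbb E\big[\log N(V,(S_k,x))-\log N(V,S_k)\big]\ge0.$$
By telescoping, $\mathbb E_{x\sim\mathcal D}\Delta(x)=H_V(n)/n\le H(n)/n$. Also,
$$N(V,(S,x))=N(V^{x\to0},S)+N(V^{x\to1},S)\ge2\sqrt{N(V^{x\to0},S)\,N(V^{x\to1},S)}.$$
Hence $b_V(x)=\perp$ implies $\Delta(x)\ge1+\frac12\Psi(V^{x\to0})+\frac12\Psi(V^{x\to1})-\Psi(V)>\frac12$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.2.* The upper bound is Lemma 2.3 with $n=T$.

For the lower bound, draw $W_1,\dots,W_T,X_1,\dots,X_T$ independently from $\mathcal D$. Choose uniformly one of the labelings of $(W_1,\dots,W_T)$ by $\mathcal F$, and let $f^*$ be the first member of the countable subclass that produces it. In round $t$ an independent fair coin decides whether $W_t$ is injected or $X_t$ is shown as a clean point. The expected total error of a learner is $E=\frac12\sum_t(u_t+u_t')$, where
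$$u_t=P(a_t(W_t)=1-f^*(W_t)),\qquad u'_t=P(a_t(X_t)\ne f^*(X_t)).$$

Early labels may reveal where later injections will fall, and we must account for this. Put $Z_t=(W_t,X_t)$, $Y_t=(f^*(W_t),f^*(X_t))$ and $G_t=(Z_{<t},Y_{<t})$. Since $W_t$ is independent of $Z_{<t}$ and $Y_{<t}$ takes finitely many values, $W_t$ has a conditional density $\rho_t$ with respect to $\mathcal D$ given $G_t$.

Let $\beta_t$ be the probability of the less likely value of $f^*(W_t)$ given $(G_t,W_t)$. Define $\beta'_t$ in the same way for $X_t$. Write $\mathrm{Ent}$ for Shannon entropy and $h$ for binary entropy. The chain rule and the independence of the $Z_t$ give
$$\begin{aligned}\mathrm{Ent}(Y_{\le t}\mid Z_{\le t})-\mathrm{Ent}(Y_{<t}\mid Z_{<t})&=\mathrm{Ent}(Y_t\mid G_t,Z_t)-I(Z_t;G_t)\\&\le\mathbb E h(\beta_t)+\mathbb E h(\beta'_t)-\mathbb E\log\rho_t(W_t).\end{aligned}$$

The function $\rho\ln\rho-\rho+1$ is nonnegative, and it is at least $\rho\ln2$ for $\rho>2e$. Integrating against $\mathcal D$ gives $\mathbb E\log\rho_t(W_t)\ge P(\rho_t(W_t)>2e)$. Put $\tilde\beta_t=\beta_t\mathbb 1\{\rho_t(W_t)\le2e\}$. Since $h\le1$ and $\mathrm{Ent}(Y_{\le T}\mid Z_{\le T})\ge H(T)$, summing over $t$ yields
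$$H(T)\le\sum_t\mathbb E\big[h(\tilde\beta_t)+h(\beta'_t)\big].\tag{1}$$

The rule $a_t$ depends only on $G_t$ and on independent randomness. Therefore $\mathbb E\beta'_t\le u'_t$, and
$$\mathbb E\tilde\beta_t\le u_t+\tfrac12P\big(a_t(W_t)=\perp,\ \rho_t(W_t)\le2e\big)\le u_t+e\,u'_t.$$
So $\sum_t\mathbb E(\tilde\beta_t+\beta'_t)\le8E$. Inserting $h(u)\le u\log(e/u)\le u\log T+(\log e)/T$ into (1) gives $H(T)\le8E\log T+3$. ∎

For $\delta>0$, let $n_\delta$ be the least $n\geq1$ with $2H(n)\le\delta n$. Put $B(\delta)=2H(n_\delta)$, or $B(\delta)=\infty$ if there is no such $n$. The function $B$ is nonincreasing, and Lemma 2.3 gives $M(T,\delta)\le B(\delta)$. By Theorem 2.2,
$$R(T)\le T^{\alpha+o(1)}\ \Longrightarrow\ H(n)\le n^{\alpha+o(1)}\ \Longrightarrow\ B(\delta)\le\delta^{-1/s-o(1)}\quad(\delta\to0).\tag{2}$$

### 2.2.2 Sets with Smooth Boundaries

Let $\ell$ be the largest integer below $s$. For $g:[0,1]\to\mathbb R$, let $\|g\|_s$ be the maximum of the sup norms of $g,\dots,g^{(\ell)}$ and the $(s-\ell)$-Hölder constant of $g^{(\ell)}$.

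**Definition 2.4 (Bands).** The class $\mathcal B_s$ consists of the indicators of the sets
$$\{(u,v)\in[0,1]^2:\ g_-(u)\le v\le g_+(u)\},\qquad\|g_-\|_s,\|g_+\|_s<1.$$
Its marginal $\mathcal D$ is always the uniform distribution.

**Lemma 2.5.** The class $\mathcal B_s$ satisfies our measurability assumption and has $H(n)=O(n^\alpha)$.

*Proof.* The unit ball of $\|\cdot\|_s$ has a $\delta$-net in the sup norm with at most $\exp(C\delta^{-1/s})$ elements [KT59]. A band's labeling of a finite set survives a slight outward shift of both boundaries, and after that any sufficiently small uniform perturbation. So a countable dense set of boundaries produces all labelings.

Fix two elements of the net. All bands whose boundaries are within $\delta$ of them agree outside a set of area at most $4\delta$. Hence $\mathbb E N(\mathcal B_s,S)\le\exp(2C\delta^{-1/s})(1+4\delta)^n$. Take $\delta=n^{\alpha-1}$ and apply Jensen's inequality. ∎

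Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. Let $\varphi_I$ be its rescaling to an interval $I$. It equals $1$ on the middle half of $I$, which we call the *core*. There is a constant $c_s\in(0,1]$ such that, for disjoint intervals of common length $\delta\le1$,
$$\Big\|\sum_Ib_I\varphi_I\Big\|_s\le\frac{\max_I|b_I|}{c_s\delta^s}.\tag{3}$$
Indeed, the $j$-th derivative is $O(\delta^{-j}\max|b_I|)$ for $j\le\ell+1$. The Hölder bound follows from $j=\ell+1$ at distances below $\delta$, and from $j=\ell$ at larger distances.

All lower bounds for bands follow one pattern. With Chapter 3 in mind, we let the label at $x$ be flipped independently in each round with probability $\eta(x)\le\frac12$. Then
$$\mathbb E\,\mathrm{Mis}_T=\sum_t\mathbb E\big[(1-2\eta(x_t))\,\mathbb 1\{\hat y_t=1-f^*(x_t)\}\big].\tag{4}$$

**Definition 2.6 (Attack).** In an *attack on $U\subseteq\mathcal X$*, we draw points $W_t\sim\mathcal D(\cdot\mid U)$, points $X_t\sim\mathcal D$ and fair coins, all independently. The $t$-th coin decides whether $W_t$ is injected or $X_t$ is shown. The functions $f^*$ and $\eta(\cdot)$ may depend on the $W_t$ and on further independent randomness. We require $W_t$ to be independent of the learner's observations before round $t$.

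The attack has *strength* $\pi$ if, for every learner and every $t$,
$$\mathbb E\big[(1-2\eta(W_t))\,\mathbb 1\{a_t(W_t)=1-f^*(W_t)\}\big]\ge\pi\big(P(a_t(W_t)\ne\perp)-\tfrac14\big).\tag{5}$$

**Lemma 2.7.** An attack of strength $\pi$ on a set with $\mathcal D(U)\ge4\varepsilon$ implies $M(T,\varepsilon)\ge\pi T/8$.

*Proof.* An attack is a mixture of oblivious adversaries. Both $X_t$ and $W_t$ are independent of $a_t$, so
$$\varepsilon T\ge\mathbb E\,\mathrm{Abs}_T\ge\tfrac12\mathcal D(U)\sum_tP(a_t(W_t)=\perp).$$
Thus $\sum_tP(a_t(W_t)\ne\perp)\ge T/2$. By (4) and (5), $\mathbb E\,\mathrm{Mis}_T\ge\frac\pi2(\frac T2-\frac T4)$. ∎

In all lower bounds we fix $\kappa\in(0,s)$, let $T$ be large, and write
$$\varepsilon=T^{-\kappa},\qquad r=\varepsilon^{-1/s}.$$
Both $r$ and $T/r$ then tend to infinity.

**Lemma 2.8.** For $\mathcal B_s$ with realizable labels, $M(T,\varepsilon)=\Omega(r)$.

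*Proof.* Split $[0,1]$ into $k=\lfloor(c_s/(16\varepsilon))^{1/s}\rfloor$ equal intervals and put $w=c_sk^{-s}/2$. Let $U$ be the union of the $k$ columns $\text{core}\times(0,w)$. Its area is $w/2\ge4\varepsilon$.

Mark each $W_t$ independently with probability $\pi=k/(4T)\le\frac12$. Let $f^*$ be the graph of a sum of bumps that passes through the first marked point of each column, with height zero in unmarked columns. By (3), this is a band with $g_-=g_+$. Almost surely it contains no other $W_t$ and no $X_t$. Past observations therefore depend only on past points, marks and coins.

The column of $W_t$ contains an earlier mark with probability at most $T\pi/k=1/4$. If it does not, then $f^*(W_t)$ is a fresh Bernoulli$(\pi)$ variable, so either prediction is wrong with probability at least $\pi$. This is (5), and Lemma 2.7 gives $M(T,\varepsilon)\ge k/32$. ∎

# 3 Agnostic Setting

## 3.1 Literature for the Agnostic Setting

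### 3.1.1 Setting

We use the four noise models listed in [Hei25]. In the first three, the label $f^*(x_t)$ is flipped with probability $\eta(x_t)\le\frac12$, whether or not $x_t$ was injected. The function $\eta(\cdot)$ is fixed in advance. The learner knows the model and its parameters.

- **Random Classification Noise (RCN):** $\eta(x)=\eta$ for all $x$, where $0<\eta<\frac12$.
- **Massart:** $\eta(x)\le\eta$ for all $x$, where $0<\eta<\frac12$.
- **Tsybakov:** $\mathcal D\{x:\frac12-\eta(x)\le u\}\le\mu u^a$ for all $u>0$. Here $a>0$ and $\mu\ge2^a$, as is forced by $u=\frac12$.
- **Agnostic:** the adversary chooses $y_t$ arbitrarily before seeing $\hat y_t$. The comparator $f^*$ is the best member of $\mathcal F$ in hindsight on the rounds with $\hat y_t\ne\perp$.

The last model includes labels drawn from an arbitrary conditional distribution. Our lower bounds for it use only such labels, with Bayes classifier $f^*\in\mathcal F$.

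We compare the learner with $f^*$ only on rounds where it predicts, as in the stricter benchmark of Montasser [Mon26]. By (4), under Massart noise this counts the predictions that contradict the target, up to a constant factor. The formula in [Hei25] also subtracts the errors of $f^*$ on abstained rounds, so that abstentions can cancel mistakes. Our upper bounds hold for both conventions. Our lower bounds concern the stricter one.

### 3.1.2 Related Work

**On Noisy Injections.** Besides [Hei25], the closest work is [Mon26]. It uses brackets as abstaining experts and obtains sublinear error with arbitrary labels for classes with small bracketing numbers. Under a VC condition on the brackets, it does not need to know the marginal. Our experts play the same role as these brackets, but they change over time and require no bracketing assumption. We know of no earlier result in this model that separates the noise models or gives minimax rates for nonparametric classes.

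**On Nonparametric Classification.** The i.i.d. theory for smooth boundaries and margin conditions is developed in [MT99, MN06]. Hölder curves through random points are studied in [ADH06]. Our RCN attack adapts the use of unpredictable paths [BPP98] in second-moment lower bounds for detection [ACHZ08].

**On Experts.** Indexing experts by mistake times is due to [BPS09]. We aggregate experts with the Prod algorithm [CMS07] and chain across scales as in [GG15].

## 3.2 Results in the Agnostic Setting

Assign to each model the exponent
$$\theta=\begin{cases}0&\text{realizable},\\ \min\{\alpha,\tfrac12\}&\text{RCN},\\ \alpha&\text{Massart},\\ \max\{\alpha,\tfrac12\}&\text{Tsybakov or agnostic}.\end{cases}$$

**Theorem 3.1 (The price of noise).** Let $s>0$, $\alpha=1/(1+s)$ and $0<\kappa<s$. Put $\varepsilon=T^{-\kappa}$ and $r=\varepsilon^{-1/s}$.

1. Let $(\mathcal F,\mathcal D)$ be any pair whose realizable error is at most $T^{\alpha+o(1)}$. Then in each model
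$$M(T,\varepsilon)\le r\,(T/r)^\theta\,T^{o(1)}.$$
2. The class $\mathcal B_s$ satisfies this hypothesis, and in each model it has
$$M(T,\varepsilon)\ge r\,(T/r)^\theta\,T^{-o(1)}.$$
For Tsybakov noise with $s>1$, this lower bound is asserted only for $\kappa>s/(1+2s)$.

Thus, at a given abstention budget, noise multiplies the noiseless mistake bound $r$ by $(T/r)^\theta$.

**Corollary 3.2.** In each model, every pair as in part 1 has $R(T)\le T^{\gamma+o(1)}$, and $\mathcal B_s$ has $R(T)=T^{\gamma+o(1)}$, where
$$\gamma=\frac{1-\theta+s\theta}{1-\theta+s}.$$

For $\theta=0,\alpha,\frac12$ this gives $\gamma=\alpha,\frac{2\alpha}{1+\alpha},\frac1{2-\alpha}$. Since $\gamma$ increases with $\theta$, we obtain the table of Section 1.1.

### 3.2.1 Learners for General Classes

Put $\Lambda(\delta)=1+B(\delta)\ln(T+1)$.

**Theorem 3.3.** The following hold for every $\mathcal F$, $\mathcal D$ and $\varepsilon\in(0,1]$.

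1. Under RCN, $M(T,\varepsilon)\le8\sqrt{T\Lambda(\varepsilon/2)}$.
2. Under Massart noise, $M(T,\varepsilon)\le\dfrac{10\Lambda(\delta)}{1-2\eta}+\dfrac{6\delta T}\varepsilon$ for every $\delta>0$.
3. In the agnostic model, $M(T,\varepsilon)\le v_J+3\sum_{j=0}^J\sqrt{\Lambda_jv_j}$ for every integer $J\ge0$, where $\Lambda_j=\Lambda(2^{-j}\varepsilon)$ and $v_j=4\Lambda_j+6(J+1)2^{-j}T$.

We may assume that these values of $\Lambda$ are finite. The proof uses three lemmas.

**Lemma 3.4 (Experts).** There is a set $\mathcal E_\delta$ of at most $\exp(\Lambda(\delta))$ experts with the following properties.

- Before round $t$, each expert $e$ announces a map $e_t:\mathcal X\to\{0,1,\perp\}$. It depends only on $x_{<t}$ and satisfies $\mathcal D(e_t=\perp)\le\delta$.
- For every $f\in\mathcal F$ and every sequence $x_1,\dots,x_T$, some expert $e^f$ has $e^f_t(x_t)\in\{f(x_t),\perp\}$ for all $t$. The value $e_t^f(x_t)$ is determined by $f$ and $x_{\le t}$.

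*Proof.* Use the rule $b_V$ with $n=n_\delta$. Take one expert for each set $K\subseteq\{1,\dots,T\}$ with $|K|\le B(\delta)$. There are at most $(T+1)^{B(\delta)}$ such sets.

The expert starts with $V=\mathcal F$. For $t\notin K$ it announces $b_V$. For $t\in K$ it announces $b_V$ with the labels $0$ and $1$ exchanged. It then restricts $V$ to its announced label at $x_t$, unless it abstained or the restriction is empty. Lemma 2.3 gives the first property. For the second, let $K$ be the set of mistake times of Algorithm 1 on the labels $f(x_t)$. ∎

The expert $e^f$ rarely abstains on clean points, but the adversary can aim at its abstention region. The next lemma limits this for all experts at once, without using labels.

**Lemma 3.5 (Filter).** One can accept or reject points online so that the rejection region has mass at most $\varepsilon$ in each round, and every expert in $\mathcal E_\delta$ abstains on at most $\nu=2(\Lambda(\delta)+\delta T/\varepsilon)$ accepted points.

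*Proof.* Start all weights at $1$, and double an expert's weight whenever it abstains on an accepted point. Reject $x$ if the experts abstaining at $x$ carry more than a fraction $\delta/\varepsilon$ of the weight. By Markov's inequality, this region has mass at most $\varepsilon$.

An accepted point multiplies the total weight by at most $1+\delta/\varepsilon$. So no weight exceeds $\exp(\Lambda(\delta)+\delta T/\varepsilon)$. ∎

**Lemma 3.6 (Prod [CMS07]).** Let $N$ experts receive gains $g_t(i)\in[-1,1]$, and let $0<\lambda\le\frac12$. Let $\bar g_t$ be the mean gain under the weights $\prod_{t'<t}(1+\lambda g_{t'}(i))$. Then, for every $i$,
$$\sum_t(g_t(i)-\bar g_t)\le\frac{\ln N}\lambda+\lambda\sum_tg_t(i)^2.$$

*Proof.* The logarithm of the final total weight is at most $\ln N+\lambda\sum_t\bar g_t$. It is at least $\sum_t(\lambda g_t(i)-\lambda^2g_t(i)^2)$, because $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$. ∎

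*Proof of Theorem 3.3.* Each learner runs Prod only on the rounds where it predicts, and all sums below range over those rounds. Each abstains on a region of mass at most $\varepsilon$ that is determined by the past, so $\mathbb E\,\mathrm{Abs}_T\le\varepsilon T$. Write $\tilde e_t$ for $e_t(x_t)$ with $\perp$ replaced by $0$.

*Random Classification Noise.* We may assume $\Lambda=\Lambda(\varepsilon/2)\le T/4$. Run Prod on $\mathcal E_{\varepsilon/2}$ with $\lambda=\sqrt{\Lambda/T}$. Abstain if more than half the weight abstains, which happens on a region of mass at most $\varepsilon$. Otherwise predict the label with more weight. Use the gains $z_td_t(e)$, where
$$z_t=\mathbb 1\{\hat y_t\ne y_t\}-\eta,\qquad d_t(e)=\mathbb 1\{e_t(x_t)\ne\hat y_t\}.$$
An abstaining expert has $d_t(e)=1$, and the weighted mean satisfies $\bar d_t\le3/4$. Lemma 3.6 gives
$$\sum_tz_t\big(d_t(e^{f^*})-\bar d_t\big)\le2\sqrt{T\Lambda}.$$

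By Lemma 3.4, the factor in parentheses is determined before $y_t$ is drawn. The conditional mean of $z_t$ is $(1-2\eta)\mathbb 1\{\hat y_t\ne f^*(x_t)\}$. When this is nonzero, $d_t(e^{f^*})=1$. By (4), the left side therefore has expectation at least $\frac14\mathbb E\,\mathrm{Mis}_T$.

*Massart noise.* Abstain when the filter for $\mathcal E_\delta$ rejects. Otherwise predict $1$ with probability $p_t$, the mean of $\tilde e_t$ under the Prod weights. Use $\lambda=(1-2\eta)/2$ and the gains $|p_t-y_t|-|\tilde e_t-y_t|$. Their weighted mean is zero, and their squares are at most $|p_t-\tilde e_t|$.

The values $\tilde e^{f^*}_t$ and $f^*(x_t)$ differ on at most $\nu$ accepted rounds. Hence
$$\sum_t\big(|p_t-y_t|-|f^*(x_t)-y_t|\big)\le\frac{\Lambda(\delta)}\lambda+\lambda\sum_t|p_t-f^*(x_t)|+\frac32\nu.$$
The left side has expectation $\mathbb E\,\mathrm{Mis}_T$. By (4), the middle term on the right has expectation at most $\frac12\mathbb E\,\mathrm{Mis}_T$. So $\mathbb E\,\mathrm{Mis}_T\le4\Lambda(\delta)/(1-2\eta)+3\nu$, which gives the claim.

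*Agnostic labels.* For $j=0,\dots,J$, run a filter for $\mathcal E_j=\mathcal E_{2^{-j}\varepsilon}$ with rejection mass $\varepsilon/(J+1)$. Abstain if any filter rejects. An expert in $\mathcal E_j$ then abstains on at most $\nu_j=2(\Lambda_j+(J+1)2^{-j}T)$ of the remaining rounds.

A *link* of level $0$ is a sequence $u_t=\tilde e_t$ with $e\in\mathcal E_0$. A link of level $j\ge1$ is a sequence $u_t=\tilde e_t-\tilde e'_t$ with $(e,e')\in\mathcal E_j\times\mathcal E_{j-1}$. Level $j$ has at most $\exp(2\Lambda_j)$ links. Run Prod on them with $\lambda_j=\sqrt{\Lambda_j/v_j}\le\frac12$, and let $\bar u_{t,j}$ be their weighted mean.

Put $q_t=\sum_j\bar u_{t,j}$, and predict $1$ with probability $p_t$, the point of $[0,1]$ nearest to $q_t$. Give each link the gain $\omega_tu_t$, where $\omega_t=\operatorname{sign}(y_t-q_t)$. For every $f\in\mathcal F$,
$$|p_t-y_t|-|f(x_t)-y_t|\le|q_t-y_t|-|f(x_t)-y_t|\le\omega_t(f(x_t)-q_t).$$

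The experts $e^f$ at the different scales define one link at each level. These links sum to $f(x_t)$ on all but $\nu_J\le v_J$ rounds. The link of level $0$ is nonzero at most $T\le v_0$ times. That of level $j\ge1$ is nonzero at most $\nu_j+\nu_{j-1}\le v_j$ times. Lemma 3.6 now gives
$$\sum_t\omega_t(f(x_t)-q_t)\le v_J+\sum_j\Big(\frac{2\Lambda_j}{\lambda_j}+\lambda_jv_j\Big)=v_J+3\sum_j\sqrt{\Lambda_jv_j}.$$
This holds on every run for all $f$ simultaneously, and $|p_t-y_t|$ is the conditional probability that $\hat y_t\neq y_t$. ∎

### 3.2.2 Attacks on Sets with Smooth Boundaries

The first attack hides the target in one of many rows. It turns the noise off at some points of that row and lets the target imitate it.

**Lemma 3.7.** For $\mathcal B_s$ under Massart or Tsybakov noise, $M(T,\varepsilon)=\Omega(r(T/r)^\alpha)$.

*Proof.* Put
$$k=\lceil(T/\varepsilon)^\alpha\rceil,\qquad w=c_sk^{-s}/4,\qquad m=\lceil8\varepsilon/w\rceil.$$
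Then $mk\ge4T$ and $mw\to0$. Since $\kappa<s$, we have $\varepsilon k^s\to\infty$, and so $m=O(T/k)$.

Split $[0,1]$ into $k$ equal intervals. Let $U$ be the union of the $mk$ cells $\text{core}\times(iw,(i+1)w)$, with *row* $i\in\{0,\dots,m-1\}$. Its area is $mw/2\ge4\varepsilon$.

Choose a row $\iota$ uniformly. Call $W_t$ *special* if it lies in row $\iota$ and no earlier $W_{t'}$ lies in its cell. Draw independent Bernoulli$(\eta)$ marks for the points $W_t$. Let $f^*$ be the graph of $\iota w+\sum_Ib_I\varphi_I$. Here $b_I\in[0,w]$ makes the graph pass through the marked special point above $I$, and $b_I=0$ if there is none. By (3) this is a band. Almost surely it contains no other $W_t$ and no $X_t$.

Let the noise rate be $0$ at the special points and outside $U$, and $\eta$ on the rest of $U$. This is Massart noise. For Tsybakov noise take $\eta=\frac14$; the condition then holds for large $T$, because $\mathcal D(U)\to0$.

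Given $\iota$, the coins and all points, the observed labels are independent Bernoulli$(\eta)$ in $U$ and are $0$ elsewhere. So $W_t$ is independent of the past observations, and $\iota$ is independent of $(a_t,W_1,\dots,W_t)$.

The point $W_t$ fails to be first in its cell with probability at most $T/(mk)\le1/4$. If it is first, it is special with conditional probability $1/m$. Its label is then a fresh noiseless mark, so either prediction is wrong with probability at least $\eta$. This proves (5) with $\pi=\eta/m$. Lemma 2.7 gives $M(T,\varepsilon)=\Omega(k)$, and $(T/\varepsilon)^\alpha=r(T/r)^\alpha$. ∎

The second attack dilutes the clean labels with almost random ones.

**Lemma 3.8.** For $\mathcal B_s$ with agnostic labels, $M(T,\varepsilon)=\Omega(\sqrt{rT})$. The same holds under Tsybakov noise if $\kappa>s/(1+2s)$.

*Proof.* Take $k$, $w$ and the intervals from Lemma 2.8. Let $U_I=\{(u,v):0<v<w\varphi_I(u)\}$ and $U=\bigcup_IU_I$. Then $p=\mathcal D(U)$ satisfies $4\varepsilon\le p=O(\varepsilon)$. Draw independent fair bits $\sigma_I$, and let $f^*$ be the band between $0$ and $w\sum_I\sigma_I\varphi_I$. Put $\tau=\sqrt{k/T}/24$.

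In the agnostic case, use noise rate $\frac12-\tau$ on $U$ and $0$ elsewhere. In the Tsybakov case, use rate $\frac12-\tau$ at $W_1,\dots,W_T$ and $0$ elsewhere. This satisfies Tsybakov's condition, and the assumption on $\kappa$ gives $p\le\tau$ for large $T$.

Given $\sigma$, the observations are i.i.d. Each falls in $U_I$ with probability at most $1/k$. Its label then equals $\sigma_I$ with probability $\frac12+\tau'$, where $\tau'=\tau$ in the first case and $\tau'=(\tau+p/2)/(1+p)$ in the second. In both cases $\tau'\le2\tau\le\frac14$.

Flipping $\sigma_I$ therefore changes the law of the past by Kullback–Leibler divergence at most $16\tau'^2T/k\le1/9$. By Pinsker's inequality, the laws given $\sigma_I=0$ and $\sigma_I=1$ are within $1/4$ in total variation. Each is thus within $1/8$ of their average. For fixed $x\in U_I$,
$$P(a_t(x)=1-\sigma_I)\ge\tfrac12\big(P(a_t(x)\ne\perp)-\tfrac14\big).$$
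The point $W_t$ is independent of $\sigma$ and the past, and $1-2\eta(W_t)=2\tau$. So the attack has strength $\tau$, and Lemma 2.7 applies. ∎

Under RCN the noise rate cannot be lowered, and a row with many positive points would stand out. The third attack therefore lets the target change rows at every scale.

**Lemma 3.9.** For $\mathcal B_s$ under RCN, $M(T,\varepsilon)\ge r(T/r)^{\min\{\alpha,1/2\}}T^{-o(1)}$.

*Proof.* Put $b=\min\{1+s,2s\}$ and fix an integer $L>1/b$. Constants in this proof may depend on $L$. For a small constant $c$ and a large constant $C$, put
$$k_0=\lfloor cr\rfloor,\qquad k=\big\lceil(CT/k_0)^{1/(bL-1)}\big\rceil,\qquad m=\lceil(2k)^s\rceil,\qquad w_j=\frac{c_sk_0^{-s}m^{-j}}{2(L+1)}.$$

*The target.* Split $[0,1]$ into $k_0$ equal intervals of level $0$, called *blocks*. For $j<L$, split the core of each interval of level $j$ into $k$ equal intervals of level $j+1$. Call the intervals of level $L$ *leaves*. Give every other interval $I$ an independent uniform digit $\xi_I\in\{0,\dots,m-1\}$, and define
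$$g_-=\sum_{j<L}\ \sum_{I\text{ of level }j}\xi_Iw_{j+1}\varphi_I,\qquad g_+=g_-+w_L\sum_{I\text{ leaf}}\varphi_I.$$
At level $j$, the intervals have length $(2k)^{-j}/k_0$ and the bumps have height at most $w_j$. By (3), each level contributes at most $1/(2(L+1))$ to the norm. So $g_-$ and $g_+$ define a band $f^*$.

Above each leaf $I$, consider the $m^L$ *cells*
$$\{(u,v):iw_L<v<iw_L+w_L\varphi_I(u)\},\qquad0\le i<m^L.$$
On $I$ the bumps of all its ancestors equal $1$. Up to a null set, the band therefore consists of one cell above each leaf. The base-$m$ digits of its index $i$ are the digits of the leaf's ancestors.

Let $U$ be the union of all cells. Its area is at least $2^{-L-1}w_0$, which is at least $4\varepsilon$ if $c$ is small. We attack $U$, with points $W_t$ independent of $f^*$. Given $f^*$, the observations are i.i.d. Each falls in any given cell with the same probability $q\le1/(k_0(km)^L)$.

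*The second moment.* Fix a cell $z$. Let $P_z$ be the law of the first $t-1$ observations given that $f^*$ contains $z$. Let $Q$ be their law when $f^*$ is replaced by $0$ above the block of $z$. We claim that $P_z$ and $Q$ are within $1/16$ in total variation.

It suffices to prove this with the digits of the other blocks fixed. Put $\chi=(1-2\eta)^2/(\eta(1-\eta))$. Suppose that two digit assignments in our block share $O$ cells. The product of their one-round likelihood ratios with respect to $Q$ then has mean $1+\chi qO$ under $Q$. Hence
$$\mathbb E_Q\Big(\frac{dP_z}{dQ}\Big)^2=\mathbb E(1+\chi qO)^{t-1}\le\mathbb E\exp(\chi TqO),$$
where the two assignments are independent and both are conditioned to contain $z$.

First consider two unconditioned assignments and an interval $I$ of level $j$. Let $O_I$ count the leaves in $I$ for which the two assignments agree on all ancestors of level at least $j$. Put $\zeta_j=\mathbb E\exp(\chi TqO_I)-1$. If $j<L$, the digits at $I$ agree with probability $1/m$, and its $k$ subtrees are independent. So
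$$\zeta_L=e^{\chi Tq}-1,\qquad\zeta_j=\frac{(1+\zeta_{j+1})^k-1}m.$$
Whenever $k\zeta_{j+1}\le1$, this gives $\zeta_j\le(2k/m)\zeta_{j+1}\le(2k)^{1-s}\zeta_{j+1}$.

Put $\Gamma=(2k)^{L\max\{1-s,0\}}$. Since $b=1+s-\max\{1-s,0\}$, a large enough $C$ ensures
$$2\chi Tq\,\Gamma kL\le2^{L+1}\chi L\,\frac T{k_0}\,k^{1-bL}\le\frac1{100}.$$
In particular $\zeta_L\le2\chi Tq$. Downward induction gives $\zeta_j\le(2k)^{(L-j)(1-s)}\zeta_L\le1/(100kL)$ for all $j$.

Now condition on $z$. This fixes the digits along the path to its leaf and leaves the others independent. The overlap consists of $z$ and the contributions of $k-1$ side subtrees at each of the levels $1,\dots,L$. Therefore
$$\mathbb E\exp(\chi TqO)=(1+\zeta_L)\prod_{j=1}^L(1+\zeta_j)^{k-1}\le e^{1/100}<1+\tfrac1{64}.$$
The claim follows by Cauchy–Schwarz.

*The strength.* Fix $x\in U$. Consider the law of the past, and its conditional laws given $f^*(x)=1$ and given $f^*(x)=0$. All three are mixtures of the $P_z$ over the cells above the leaf of $x$. Any two are thus within $1/8$ in total variation. Each value of $f^*(x)$ has probability at least $m^{-L}$, so
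$$P(a_t(x)=1-f^*(x))\ge m^{-L}\big(P(a_t(x)\ne\perp)-\tfrac14\big).$$
The attack has strength $(1-2\eta)m^{-L}$. By Lemma 2.7,
$$M(T,\varepsilon)=\Omega\big(T(r/T)^{sL/(bL-1)}\big).$$
This holds for every fixed $L>1/b$. As $L\to\infty$, the exponent tends to $s/b=1-\min\{\alpha,\frac12\}$, which proves the lemma. ∎

### 3.2.3 Proof of the Main Theorem

*Proof of Theorem 3.1.* Part 2 follows from Theorem 2.2 and Lemmas 2.5, 2.8, 3.7, 3.8 and 3.9. Here we use that the agnostic model contains the others.

For part 1, (2) gives $\Lambda(\delta)\le\delta^{-1/s}T^{o(1)}$, uniformly for $\delta$ between any fixed negative power of $T$ and $1$. We omit factors $T^{o(1)}$ below.

*Realizable labels.* The bound is $B(\varepsilon)\le r$.

*Massart noise.* Take $\delta=(\varepsilon/T)^{1-\alpha}$ in Theorem 3.3(2). Both terms are of order $(T/\varepsilon)^\alpha=r(T/r)^\alpha$.

*Random Classification Noise.* Theorem 3.3(1) gives $\sqrt{rT}$, and the Massart bound also applies. Take the smaller of the two.

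*Tsybakov noise and agnostic labels.* In Theorem 3.3(3), let $J$ be the least integer with $2^J\ge(T/r)^{1-\alpha}$. For $j\le J$ we then have $\Lambda_j\le r2^{j/s}$ and $v_j\le2^{-j}T$. The $j$-th term of the sum is at most $\sqrt{rT}\,2^{j(1/s-1)/2}$. This is monotone in $j$, equals $\sqrt{rT}$ at $j=0$, and is of order $r(T/r)^\alpha$ at $j=J$. Finally, $v_J\le r(T/r)^\alpha$ and $J=O(\log T)$. ∎

*Proof of Corollary 3.2.* We always have $R(T)\le M(T,\varepsilon)+\varepsilon T$. Outside the agnostic model, (4) shows that $\mathbb E\,\mathrm{Mis}_T\ge0$, so $R(T)\ge\min\{\varepsilon T,M(T,\varepsilon)\}$.

The exponents $1-\kappa$ and $\theta+(1-\theta)\kappa/s$ both equal $\gamma$ at
$$\kappa^*=\frac{s(1-\theta)}{1-\theta+s}\in(0,s).$$
Apply Theorem 3.1 at $\kappa^*$. For Tsybakov noise with $s>1$ we have $\kappa^*=s/(1+2s)$, and the lower bound follows by letting $\kappa$ decrease to $\kappa^*$. The agnostic model inherits the Tsybakov lower bound. ∎

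**Remark 3.10 (No injections).** If all rounds are clean, the filters can be dropped. For fixed $f^*$, the abstention region of $e^{f^*}$ is determined by the past, so this expert abstains at most $\delta T$ times in expectation. The same proofs with $\varepsilon=1$ give error $T^{\alpha+o(1)}$ under Massart noise and $T^{\max\{\alpha,1/2\}+o(1)}$ against any fixed comparator, without abstaining. These are the comparison rates in Section 1.1.

**Remark 3.11 (What the adversary needs).** In Lemma 3.9 the injections are i.i.d. draws from $\mathcal D$ restricted to a fixed set. The adversary need not know the target, the labels or the learner's outputs. The attacks that use null sets do so only for convenience. Slightly thickening their graphs and exceptional points changes the law of the interaction arbitrarily little.

**Remark 3.12 (Other classes).** For VC dimension $1\le d\le T$, Sauer's lemma gives $\Lambda(T^{-2})=O(d\log^2T)$. Take $\varepsilon=1/T$, $\delta=T^{-2}$ and $J=\lfloor\log T\rfloor$ in Theorem 3.3. The total error is then $O(d\log^2T/(1-2\eta))$ under Massart noise, and $\sqrt{dT}$ up to logarithms with arbitrary labels. These are the cases raised in [Hei25].

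Some nonparametric classes also avoid the price. Let $\mathcal F$ contain all functions on the positive integers, with $\mathcal D(\{i\})\propto i^{-1/\alpha}$, so that $H(n)=\Theta(n^\alpha)$. Abstaining on $i>T^\alpha$ and taking a majority vote at each other point gives error $O(T^\alpha)$ under Massart noise.

# 4 Conclusion

## 4.1 Next Steps

- **Individual classes.** Theorem 3.1 gives the worst price for each noiseless exponent. By Remark 3.12, the price for a particular class must depend on a finer quantity than this exponent.
- **Tsybakov noise with many abstentions.** The exponent of the total error is determined for all parameters. The trade-off remains open when $s>1$ and $\kappa\le s/(1+2s)$.
- **Knowledge and computation.** Our learners use the marginal, and the RCN learner uses the exact noise rate. They are not computationally efficient. We have also not determined the factors $T^{o(1)}$.

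## 4.2 Conclusion

With a known marginal and noiseless labels, the error under injections is the VC entropy, up to a logarithm. With noise, abstention no longer restores the stochastic rate. In the worst case, a mistake bound of $r$ grows to $r(T/r)^\theta$, where $\theta$ is $\min\{\alpha,\frac12\}$ for Random Classification Noise, $\alpha$ for Massart noise and $\max\{\alpha,\frac12\}$ for agnostic labels. Sets with smooth boundaries attain all three.
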